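\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}

\title{Generalized Varying Coefficient Mediation Models\\ with More Mediators than Local Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a generalized varying coefficient mediation model, the indirect effect is a product of two coefficient functions. With smoothness $s$, an optimal smoothing window holds about $n^{2s/(2s+1)}$ observations, and this appears to limit the number $p$ of mediators that can be handled without sparsity. We show that it does not. We assume a canonical link such as the logit or log link, coefficient functions that are H\"older smooth in Euclidean norm, sub-Gaussian mediator errors of unknown law, and bounded exposures whose law varies smoothly with the effect modifier. We then estimate the direct and indirect effects at a point at the univariate rate $n^{-s/(2s+1)}$ for all $p$ up to $n$ divided by a power of $\log n$. With undersmoothing and a nondegenerate variance, the estimator is asymptotically normal. It combines many bandwidths along a hyperbolic cross, and no estimator confined to a window with $o(p)$ observations can match its rate. For standard normal errors and a known law of the exposures and modifier, we find the minimax rate for every $p$, logarithmic factors included. In that case the univariate rate is attainable exactly when $p=O\{n/(\log n)^{1+1/s}\}$, and uniform consistency is possible exactly when $p=o(n^2)$.
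\end{abstract}

\section{Introduction}

Mediation analysis separates the effect of an exposure into a direct part and a part transmitted by intermediate variables. Since Wright (1934) and Baron and Kenny (1986), the transmitted part has usually been measured by a product of regression coefficients. Its strength often depends on an effect modifier $u$. Liao et al.\ (2022) let the coefficients be smooth functions of $u$ for continuous outcomes. Liu, Liao and Li (2022) extended this to binary and count outcomes through the generalized varying coefficient mediation model (GVCMM), which they used to study how self-efficacy alters the path from economic stress to entrepreneurial withdrawal. They fit the two layers by splines and multiply the fits. Their theory keeps the number $p$ of mediators fixed and places the coefficient functions in a fixed spline space.

Meanwhile, questionnaires and molecular assays routinely supply many mediators, each of which may carry a small share of the effect. For constant coefficients, high-dimensional mediation is treated by Zhou et al.\ (2020), Rakshit and Guo (2024) and Lahiry et al.\ (2026), among others. For varying coefficients, Chen and He (2018) and Dai and Kolar (2021) obtain inference under sparsity. Without sparsity, the closest tools are bias corrections for smooth functionals of a $d$-dimensional parameter. The jackknife handles Z-estimators when $d^{3/2}\ll n$ (Lin et al., 2024). Taylor corrections with sample splitting reach $d$ nearly equal to $n$ (Koltchinskii and Li, 2023), and $d\log^2n=o(n)$ suffices for linear regression (Chang and Kuchibhotla, 2026).

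However, when such a correction is applied in a window of width $h$ around a point $u_0$, the sample size becomes $nh$. At the optimal width this requires $p\lesssim n^{2s/(2s+1)}$. Spline fitting meets the same bound, since $n^{1/(2s+1)}$ basis functions for each of $p$ mediators then exhaust the sample. It is natural to ask whether this bound belongs to the problem or to the methods. We show that it belongs to the methods.

\begin{itemize}
\item Under Conditions C1--C5 below, with an unknown sub-Gaussian error law, the direct and indirect effects can be estimated at rate $n^{-s/(2s+1)}$ for $p$ up to $n$ divided by a power of $\log n$ (Theorem~\ref{th:rate}). With undersmoothing and a nondegenerate variance, normal confidence intervals are valid (Theorem~\ref{th:clt}). The window may contain far fewer than $p$ observations.
\item For standard normal errors and a known law of the exposures and modifier, the minimax rate for every $p$ is
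\begin{equation}\label{eq:R}
R(n,p)=n^{-\frac{s}{2s+1}}+\min\left\{1,\Big(\frac{p}{n^2}\Big)^{\frac{s}{2s+1}}\Big[\log\Big(3+\frac{n^2}{p}\Big)\Big]^{\frac{s+1}{2s+1}}\right\}
\end{equation}
(Theorem~\ref{th:minimax}). Hence the range of $p$ in Theorem~\ref{th:rate} is optimal up to the power of the logarithm, and some power is necessary.
\item Even in that Gaussian case, an estimator confined to a window with $o(p)$ observations cannot attain the univariate rate (Theorem~\ref{th:local}).
\end{itemize}

Several ingredients come from earlier work. The rule for combining bandwidths is that of Smolyak (1963). Related truncations appear in the estimation of integral functionals by Kerkyacharian and Picard (1996) and Robins et al.\ (2008, 2017), and Kennedy et al.\ (2024) localize a second-order correction. Expansions indexed by rooted trees are classical (Butcher, 1963), and higher-order corrections of moment equations are studied by Bonhomme et al.\ (2024). The Gaussian upper bound inverts moments in the manner of Chen et al.\ (2024). The lower bounds use strong data processing, as Hadar et al.\ (2019) do for correlation estimation. To our knowledge, the removal of the local sample size barrier and the rate (\ref{eq:R}) are new.

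Section 2 constructs the estimator and states the theorems. Section 3 illustrates them, Section 4 concludes, and Section 5 contains the proofs.

\section{Modeling Procedures}

We observe independent copies $O_1,\dots,O_n$ of $O=(u,x,m,y)$, with modifier $u\in[0,1]$, exposures $x\in\R^q$, mediators $m\in\R^p$ and response $y$. Given $(u,x,m)$, the response has density $c(y,\phi)\exp[\{yt-b(t)\}/\phi]$, and the two layers are
\begin{equation}\label{eq:model}
t=\alpha_0(u)^Tm+\alpha_1(u)^Tx,\qquad m=\Gamma(u)^Tx+\epsilon .
\end{equation}
Following Liu, Liao and Li (2022), $\alpha_1(u)$ is the direct effect and $\beta(u)=\Gamma(u)\alpha_0(u)$ is the indirect effect. We estimate them at a fixed $u_0\in[0,1]$. The dimension $q$, the function $b$ and the dispersion $\phi$ are fixed, while $p$ may grow with $n$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm of a linear or multilinear map, and $L=\log n$. For $s>0$ and $\ell=\lceil s\rceil-1$, the H\"older norm is
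\[
\|g\|_s=\max_{0\le k\le\ell}\sup_u|g^{(k)}(u)|+\sup_{u\ne u'}\frac{|g^{(\ell)}(u)-g^{(\ell)}(u')|}{|u-u'|^{s-\ell}} .
\]

\subsection{Estimation Procedures}

We begin with an informal explanation. Multiplying smoothers of $\Gamma$ and $\alpha_0$ with bandwidths $h_1,h_2$ gives a bias of order $h_1^s+h_2^s$. The product of their noises has variance of order $p/(n^2h_1h_2)$, which is large when both bandwidths are small. Now write each smoother as a sum of increments between the bandwidths $2^{-j}$. The product of increments $j$ and $k$ has mean of order $2^{-s(j+k)}$, and its noise product has variance of order $p2^{j+k}/n^2$. Both depend only on $j+k$. We should therefore keep the pairs with small $j+k$, so that a narrow window for one factor is paired with a wide window for the other. An unknown error law and a nonlinear link lead to products of many factors, and we apply the same rule to all of them.

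\paragraph{Estimating equation.} Put $z=(m^T,x^T)^T$, $\theta=(\alpha_0^T,\alpha_1^T)^T$, $\vartheta=(\theta^T,\beta^T)^T$ and $d=p+2q$. Write $\theta_*=\theta(u_0)$ and $\vartheta_*=\vartheta(u_0)$. For $t=(t_0,t_1,t_2)\in\R^p\times\R^q\times\R^q$ define
\[
\psi(O,t)=\begin{pmatrix} z\{y-b'(m^Tt_0+x^Tt_1)\}\\ x(m^Tt_0-x^Tt_2)\end{pmatrix},\qquad \Psi(t)=\E\{\psi(O,t)\mid u=u_0\}.
\]
Then $\Psi(\vartheta_*)=0$, and
\begin{equation}\label{eq:D}
D=-\Psi'(\vartheta_*)=\begin{pmatrix}H&0\\-(G,0)&S\end{pmatrix},
\end{equation}
where $H=\E\{zz^Tb''(z^T\theta_*)\mid u_0\}$, $S=\E(xx^T\mid u_0)$ and $G=\E(xm^T\mid u_0)=S\Gamma(u_0)$.

\paragraph{Bandwidths and blocks.} Choose a constant $B$ and a bandwidth $h\le L^{-B}$. Let $J$ be the largest integer with $2^Jh\le L^{-B}$, and set
\[
h_j=2^{J-j}h\quad(0\le j\le J),\qquad \eta=h_0^{\min(s,1)},\qquad N_0=\lceil 4L/\log(1/\eta)\rceil .
\]
Split off blocks $\cP_1,\cP_2,\cB_1,\dots,\cB_{N_0}$, each of size $n'=\lfloor n/L^2\rfloor$. Since $N_0=o(L)$, the remaining block $\cB_0$ has size $n\{1-o(1)\}$.

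For a block $\cB$ and a bandwidth $h'$, let $w_i(\cB,h')$, $i\in\cB$, be the local polynomial weights. They have the smallest Euclidean norm among weights that vanish for $|u_i-u_0|>h'$ and satisfy $\sum_iw_iP(u_i)=P(u_0)$ for all polynomials $P$ of degree at most $\ell$.

\paragraph{Pilot estimates.} Let $\bar{\E}_k$ denote the average over $i\in\cP_k$ with $|u_i-u_0|\le h_0$. Let $\tilde\theta=(\tilde\alpha_0^T,\tilde\alpha_1^T)^T$ minimize $\bar\E_1\{b(z^T\theta)-yz^T\theta\}$ over $\theta\in\R^{p+q}$, and put
\[
\tilde S=\bar\E_1xx^T,\quad \tilde G=\bar\E_1xm^T,\quad \tilde\beta=\tilde S^{-1}\tilde G\tilde\alpha_0,\quad \tilde H=\bar\E_2\big[zz^T\min\{b''(z^T\tilde\theta),\eta^{-1}\}\big].
\]
These define $\tilde\vartheta$ and, through (\ref{eq:D}), a matrix $\tilde D$. For $l\ge0$ let $a_l(O)$ be the $l$-linear map into $\R^d$ given by
\[
a_l(O)=\frac1{l!}\tilde D^{-1}\partial_t^l\psi(O,\tilde\vartheta)+\mathbf 1\{l=1\}I_d .
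\]
In particular, $a_0(O)$ is a vector and $a_1(O)$ is a matrix.

\paragraph{Corrections.} Let $T$ be a rooted tree in which the children of each vertex are ordered. Number its vertices $1,\dots,N=|T|$ in depth-first order, and let $l_v$ be the number of children of $v$. Given an $l_v$-linear map $F_v$ at each vertex, define the value at $v$ to be $F_v$ applied to the values at its children. The value at the root is denoted by $T[F_1,\dots,F_N]\in\R^d$. It is linear in each $F_v$. Put
\[
\hat A_{v,j}=\sum_{i\in\cB_v}w_i(\cB_v,h_j)\,a_{l_v}(O_i),\qquad \Delta_{v,0}=\hat A_{v,0},\qquad \Delta_{v,j}=\hat A_{v,j}-\hat A_{v,j-1}\quad(j\ge1),
\]
and sum over the hyperbolic cross:
\begin{equation}\label{eq:That}
\hat T=\sum_{j_1+\dots+j_N\le J}T[\Delta_{1,j_1},\dots,\Delta_{N,j_N}].
\end{equation}
For the tree with two vertices, this is $\sum_{j+k\le J}\Delta_{1,j}\Delta_{2,k}$. With $w_i=w_i(\cB_0,h)$, the estimator is
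\begin{equation}\label{eq:est}
\hat\vartheta=\tilde\vartheta+\sum_{i\in\cB_0}w_ia_0(O_i)+\sum_{2\le|T|\le N_0}\hat T .
\end{equation}
Its last two blocks are $\hat\alpha_1$ and $\hat\beta$. If a required weight, minimizer or inverse does not exist, we set $\hat\vartheta=0$. The number of terms in (\ref{eq:That}) and (\ref{eq:est}) is at most $\{4(J+1)\}^{N_0}$, which is polynomial in $n$ when $h\ge1/n$.

\subsection{Asymptotic Theory}

Fix $s>0$ and $M\ge1$. We use the following conditions.
\begin{itemize}
\item[\textbf{C1.}] The density of $u$ on $[0,1]$ takes values in $[1/M,M]$.
\item[\textbf{C2.}] $|x|\le M$ and $\E(xx^T\mid u)\succeq I_q/M$. Given $u$, the exposure has a density $\pi(x\mid u)$ with respect to some probability measure $\lambda$, and $\|\pi(x\mid\cdot)\|_s\le M$ for all $x$.
\item[\textbf{C3.}] The error $\epsilon$ is independent of $(u,x)$, has mean zero and covariance $\Sigma_\epsilon\succeq I_p/M$, and satisfies $\E\exp(a^T\epsilon)\le\exp(M|a|^2)$ for all $a\in\R^p$.
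\item[\textbf{C4.}] $\|\Gamma\|_s$, $\|\alpha_0\|_s$ and $\|\alpha_1\|_s$ are at most $M$.
\item[\textbf{C5.}] The function $b$ is finite on $\R$, $b''>0$, and $|b^{(k)}(t)|\le k!M^ke^{M|t|}$ for all $k\ge1$.
\end{itemize}

The density of $u$ need not be smooth. The smoothness in C2 is automatic when the exposure is randomized independently of $u$, and $x$ may include an intercept. Condition C3 allows unbounded and dependent mediators. Condition C4 keeps the linear predictor of order one. It allows every mediator to be active, for example with coefficients of size $p^{-1/2}$.

Define $\zeta(O)=D^{-1}\psi(O,\vartheta_*)$ and $r_n=h^s+(nh)^{-1/2}$. The first two theorems hold along every sequence of distributions satisfying the conditions, and hence uniformly over them.

\begin{theorem}[Convergence Rate]\label{th:rate}
There is a constant $B_0$, depending only on $s,q,M,\phi$ and $b$, with the following property. Fix $B\ge B_0$. Suppose that C1--C5 hold and that
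\[
p\le n(\log n)^{-5B-2},\qquad (\log n)^5/n\le h\le(\log n)^{-B}.
\]
Then, for every deterministic sequence of unit vectors $e\in\R^d$,
\[
e^T(\hat\vartheta-\vartheta_*)=\sum_{i\in\cB_0}w_i\,e^T\zeta(O_i)+o_p(r_n)=O_p(r_n).
\]
In particular, $h=n^{-1/(2s+1)}$ gives $|\hat\beta-\beta(u_0)|+|\hat\alpha_1-\alpha_1(u_0)|=O_p(n^{-s/(2s+1)})$.
\end{theorem}

The theorem imposes no relation between $p$ and $nh$. To describe the limit law, let $V=\mathrm{Cov}\{\zeta(O)\mid u_0\}$, and let $H^{mm}$ and $H^{xx}$ be the diagonal blocks of $H^{-1}$. The blocks of $V$ for the direct and indirect effects are
\begin{equation}\label{eq:V}
V_{\alpha_1}=\phi H^{xx},\qquad V_\beta=\{\alpha_0(u_0)^T\Sigma_\epsilon\alpha_0(u_0)\}S^{-1}+\phi\,\Gamma(u_0)H^{mm}\Gamma(u_0)^T .
\end{equation}

\begin{theorem}[Asymptotic Distribution]\label{th:clt}
In addition to the assumptions of Theorem~\ref{th:rate}, suppose that $nh^{2s+1}\to0$ and $\liminf e^TVe>0$. Let $\hat\sigma^2=\sum_{i\in\cB_0}w_i^2\{e^Ta_0(O_i)\}^2$. Then
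\[
\frac{\hat\sigma^2}{e^TVe\sum_{i\in\cB_0}w_i^2}\overset{p}{\to}1\qquad\text{and}\qquad \frac{e^T(\hat\vartheta-\vartheta_*)}{\hat\sigma}\overset{D}{\to}N(0,1).
\]
\end{theorem}

The variance (\ref{eq:V}) has the same two-term form as the fixed-dimensional variance of Liu, Liao and Li (2022), with no extra term for the dimension. The condition on $e^TVe$ always holds for the direct effect. For the $k$th indirect effect, it holds unless $\alpha_0(u_0)$ and the $k$th row of $\Gamma(u_0)$ approach zero together along a subsequence.

We next turn to optimality. Fix a law of $(u,x)$ satisfying C1 and C2, and a family satisfying C5. Let $\cG_p$ be the set of models (\ref{eq:model}) with this law of $(u,x)$, with $\epsilon\sim N(0,I_p)$ independent of $(u,x)$, and with coefficient functions satisfying C4. Estimators may use all this knowledge.

\begin{theorem}[Minimax Rate]\label{th:minimax}
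There are constants $c,C>0$ such that, for all large $n$ and all $p\ge1$,
\[
\inf_{\check\beta}\sup_{\cG_p}P\{|\check\beta-\beta(u_0)|\ge cR(n,p)\}\ge\frac14,\qquad
\inf_{\check\beta}\sup_{\cG_p}\E|\check\beta-\beta(u_0)|\le CR(n,p),
\]
where $R(n,p)$ is given by (\ref{eq:R}). The same bounds hold for $\alpha_1(u_0)$.
\end{theorem}

Thus over $\cG_p$ the rate $n^{-s/(2s+1)}$ is attainable if and only if $p=O\{n/(\log n)^{1+1/s}\}$, and uniform consistency is possible if and only if $p=o(n^2)$. The models in $\cG_p$ satisfy C1--C5, so the lower bound also applies to the setting of Theorem~\ref{th:rate}.

\begin{theorem}[Limits of Local Estimators]\label{th:local}
There are constants $c,p_0>0$ such that the following holds for all $n$, $p\ge p_0$ and $\bar h\in(0,1]$. If $\check\beta$ uses $(m_i,y_i)$ only for those $i$ with $|u_i-u_0|\le\bar h$, then
\[
\sup_{\cG_p}P\left[|\check\beta-\beta(u_0)|\ge c\min\left\{1,\ n^{-\frac{s}{2s+1}}\Big(\frac{p}{n\bar h}\Big)^{\frac{s}{2s+1}}\right\}\right]\ge\frac14 .
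\]
\end{theorem}

The theorem covers local likelihood (Cai et al., 2000) with a compactly supported kernel, and any bias correction or penalization computed inside its window. At the usual width $\bar h\asymp n^{-1/(2s+1)}$, all such estimators lose the univariate rate once $p/n^{2s/(2s+1)}\to\infty$.

\section{Examples}

\emph{Example I (Binary response).} Here $b'(t)=(1+e^{-t})^{-1}$ has modulus at most one on the strip $|\mathrm{Im}\,t|\le\pi/2$. Cauchy's estimate gives C5.

\emph{Example II (Poisson and normal responses).} Condition C5 is immediate for $b(t)=e^t$ and $b(t)=t^2/2$. In the Poisson case, the weights $b''(z^T\theta)$ are unbounded and can have lognormal tails. This is why they are truncated in $\tilde H$.

Table~\ref{tab} evaluates the theorems for $s=2$, and applies to all three response types. Its last row concerns estimators confined to a window of width $n^{-1/5}$.

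\begin{table}[h]
\centering
\caption{Orders of the error over $\cG_p$ for $s=2$, with $L=\log n$}\label{tab}
\begin{tabular}{lccccc}
\toprule
$p$ & $n^{0.5}$ & $n^{0.9}$ & $n$ & $n^{1.5}$ & $n^{1.9}$\\
\midrule
Minimax rate & $n^{-0.4}$ & $n^{-0.4}$ & $n^{-0.4}L^{0.6}$ & $n^{-0.2}L^{0.6}$ & $n^{-0.04}L^{0.6}$\\
Lower bound in the window & $n^{-0.4}$ & $n^{-0.36}$ & $n^{-0.32}$ & $n^{-0.12}$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Under C1--C5, the number of mediators for which a varying indirect effect can be estimated at the univariate rate is governed by the total sample size, up to logarithmic factors. It is not governed by the local sample size. Reaching this range requires observations far outside the usual smoothing window.

The results are pointwise in $u_0$ and take $s$ as known. The exact rate (\ref{eq:R}) is proved for $\cG_p$. For an unknown error law we give an upper bound only in the range of Theorem~\ref{th:rate}. The constant $B_0$ has not been optimized, and we report no numerical study, so the behavior of (\ref{eq:est}) in moderate samples remains to be examined.

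\section{Technical Proofs of the Main Results}

Constants $c,C$ depend only on $s,q,M,\phi$ and $b$, and in Section~\ref{sec:upper} also on the law of $(u,x)$. They do not depend on $n$, $p$ or $B$. In the proofs of Theorems~\ref{th:rate}--\ref{th:minimax} we take $n$ large, with a threshold that may depend on $B$.

\subsection{Preliminary Lemmas}

\begin{lemma}\label{lem:w}
Let $\cB$ have $k$ elements and let $0<h'\le1$. Outside an event of probability at most $C\exp(-ckh')$ determined by the $u_i$, the window $|u_i-u_0|\le h'$ holds between $ckh'$ and $Ckh'$ elements of $\cB$. Moreover, the weights $w_i=w_i(\cB,h')$ exist and satisfy
\[
|w_i|\le\frac{C}{kh'},\qquad \sum_iw_i^2\asymp\frac1{kh'},\qquad \Big|\sum_iw_ig(u_i)-g(u_0)\Big|\le C\|g\|_sh'^s .
\]
\end{lemma}

\begin{proof}
Let $P_i$ have entries $\{(u_i-u_0)/h'\}^r$, $0\le r\le\ell$, inside the window, and let $P_i=0$ outside. Then $w_i$ is the first entry of $(\sum_{i'}P_{i'}P_{i'}^T)^{-1}P_i$. By C1, the mean of $(kh')^{-1}\sum_iP_iP_i^T$ has eigenvalues in $[c,C]$. Bernstein's inequality, applied to each entry, transfers this to the matrix itself. This bounds the count and $|w_i|$. The other claims follow from $\sum_iw_i=1$ and Taylor's formula.
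\end{proof}

\begin{lemma}\label{lem:mom}
Let $l\ge0$ and $|t|\le2M+M^2+1$. For unit vectors $e_0,\dots,e_l$, put $f=e_0^T\partial_t^l\psi(O,t)[e_1,\dots,e_l]/l!$. Then
\[
\sup_u\E(f^4\mid u)+\|\E(f\mid u=\cdot)\|_s\le\{C(l+1)\}^{C(l+1)} .
\]
For $l=0$ we also have $\|\E(f^2\mid u=\cdot)\|_s\le C$.
\end{lemma}

\begin{proof}
Fix $x$, and regard $z=z(u)$ as a random function of $u$ through $m=\Gamma(u)^Tx+\epsilon$. Call $g(u)$ a linear factor if it equals $z(u)^T\theta(u)$, or $z(u)^Ta$ for a fixed $a$ with $|a|\le C$. Every linear factor has the form $g_0(u)+\epsilon^Tg_1(u)$ with $\|g_0\|_s+\|g_1\|_s\le C$. By C3, for $k\le\ell$ and $r\ge1$,
\[
\|g^{(k)}(u)\|_{L^r}\le C\sqrt r,\qquad \|g^{(k)}(u)-g^{(k)}(u')\|_{L^r}\le C\sqrt r\,|u-u'|^{s-\ell},
\]
and $e^{M|g(u)|}$ has bounded moments of each fixed order. These norms are taken at fixed $u,u'$, so they do not involve $p$. By C5 and the mean value theorem, for every $k\ge1$ the function $b^{(k)}\{g(u)\}$ satisfies the same two bounds in $L^4$, with $C\sqrt r$ replaced by $(k+1)!\,C^k$.

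Given $(u,x,\epsilon)$, the $k$th cumulant of $y$ is $\phi^{k-1}b^{(k)}\{z(u)^T\theta(u)\}$. Hence $\E(f\mid u)$, and for $l=0$ also $\E(f^2\mid u)$, is the $\lambda$-integral of $\pi(x\mid u)$ times the expectation of a bounded number of products. Each product has at most $l+4$ linear factors and at most two factors $b^{(k)}(g)$ with $k\le l+2$.

Differentiate at most $\ell$ times in $u$. This is allowed under the integral because, for fixed $p$, all terms are dominated by a multiple of $e^{C|\epsilon|}$. We obtain at most $\{C(l+1)\}^{\ell}$ products from each original one. Each contains a derivative of $\pi$, at most $l+\ell+4$ factors $g^{(k)}$, and at most two factors $b^{(k)}(g)$ with $k\le l+\ell+2$. Apply H\"older's inequality with exponent $4$ for the $b$ factors and exponent $2(l+\ell+4)$ for the factors $g^{(k)}$. To bound an increment, change one factor at a time. This gives the bounds on the H\"older norms. The fourth moment is bounded in the same way, without differentiation.
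\end{proof}

Under the assumptions of Theorem~\ref{th:rate}, $h_0>L^{-B}/2$ and $\eta\ge h_0$, so
\begin{equation}\label{eq:dim}
d/(n'h_0)\le C\eta^4 .
\end{equation}
Also $n'h\ge L^3/2$. Hence, with probability tending to one, Lemma~\ref{lem:w} holds for all blocks and bandwidths used in (\ref{eq:est}). Until the end of Section~\ref{sec:clt} we condition on values of $u_1,\dots,u_n$ for which this is so.

\begin{lemma}\label{lem:pilot}
Under the assumptions of Theorem~\ref{th:rate}, $\|D\|+\|D^{-1}\|\le C$ and $|\tilde\vartheta-\vartheta_*|+\|\tilde D-D\|=O_p(\eta)$.
\end{lemma}

\begin{proof}
For a unit vector $a=(a_m^T,a_x^T)^T$,
\[
\E\{(z^Ta)^2\mid u\}\ge\{|a_m|^2+|\Gamma(u)a_m+a_x|^2\}/M\ge c .
\]
Fourth moments are bounded. Hence there is a constant $K$ such that
\[
\varphi_a(z)=\min\{(z^Ta)^2,K^2\}\,\mathbf 1\{|z^T\theta_*|\le K\}
\]
has conditional mean at least $c$ for all $u$ and all unit $a$. Since $b''\ge c$ on $[-2K,2K]$, we get $H\succeq cI$. Together with C2 and Lemma~\ref{lem:mom}, this bounds $D$ and $D^{-1}$.

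Each pilot window holds $n_0\asymp n'h_0$ observations. Let $U=\bar\E_1z\{y-b'(z^T\theta_*)\}$. The conditional mean of a summand vanishes at $u_0$, so Lemma~\ref{lem:mom} gives $\E|U|^2\le C(\eta^2+d/n_0)\le C\eta^2$. The map $r\mapsto\min(r^2,K^2)$ is $2K$-Lipschitz and vanishes at zero. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) therefore give
\[
\E\sup_{|a|=1}\big|\bar\E_1\varphi_a-\E\bar\E_1\varphi_a\big|\le C\sqrt{d/n_0}\to0 .
\]
For $|r|\le K$ and all $r'$, we have $b(r+r')-b(r)-b'(r)r'\ge c\min(r'^2,K^2)$. So, with probability tending to one, moving from $\theta_*$ to $\theta_*+t$ changes the pilot loss by at least $c|t|^2-|U||t|$, for all $|t|\le1$. By convexity, a minimizer exists and $|\tilde\theta-\theta_*|\le|U|/c=O_p(\eta)$.

The mean squares of $|\tilde S-S|$ and $|\tilde G-G|$ are at most $C(\eta^2+d/n_0)$. It follows that $|\tilde\beta-\beta(u_0)|=O_p(\eta)$.

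Finally, condition on $\tilde\theta$ with $|\tilde\theta-\theta_*|\le1$. For a unit $a$, $a^T\tilde Ha$ is an average of independent variables with sub-exponential norm at most $C/\eta$. Bernstein's inequality on a $1/4$-net of the sphere and (\ref{eq:dim}) give
\[
\|\tilde H-\E\tilde H\|=O_p(\eta^{-1}\sqrt{d/n_0})=O_p(\eta).
\]
Truncation changes the mean of a summand by at most $\eta\,\E\{(z^Ta)^2b''(z^T\tilde\theta)^2\mid u\}\le C\eta$. By Lemma~\ref{lem:mom}, replacing $(u_i,\tilde\theta)$ by $(u_0,\theta_*)$ changes it by at most $C(\eta+|\tilde\theta-\theta_*|)$.
\end{proof}

The next lemma shows that the first random vertex of a tree costs no factor of the dimension, and that each further one costs a single factor $d$.

\begin{lemma}\label{lem:tree}
Let the maps $F_v$ on a tree $T$ be independent. Suppose that $k\ge1$ of them are random, with $\E(e_0^TF_v[e_1,\dots,e_{l_v}])^2\le c_v^2$ for all unit vectors $e_0,\dots,e_{l_v}$. Suppose that the others are deterministic, with $\|F_v\|\le c_v$. Then, for every unit vector $e$,
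\[
\E(e^TT[F])^2\le d^{k-1}\prod_vc_v^2 .
\]
\end{lemma}

\begin{proof}
Summing the claim over an orthonormal basis gives $\E|T[F]|^2\le d^k\prod_vc_v^2$, and this second bound is trivial for $k=0$. We use induction on $|T|$. Let $Y_1,\dots,Y_l$ be the values at the children of the root, and let their subtrees have $k_1,\dots,k_l$ random vertices. The $Y_i$ are independent.

If the root is random, conditioning on the $Y_i$ gives $\E(e^TT[F])^2\le c_1^2\prod_i\E|Y_i|^2$. The claim follows because $\sum_ik_i=k-1$.

If the root is deterministic, choose $i$ with $k_i\ge1$. Given the other children, $e^TT[F]=g^TY_i$ for a vector $g$ with $|g|\le c_1\prod_{i'\ne i}|Y_{i'}|$. The induction hypothesis gives the factor $d^{k_i-1}d^{k-k_i}=d^{k-1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:rate}}

\emph{Step 1: Basic bounds.} Put $\delta=\vartheta_*-\tilde\vartheta$. By Lemma~\ref{lem:pilot}, with probability tending to one, $|\delta|\le L\eta$ and $\|\tilde D^{-1}-D^{-1}\|\le L\eta$. We condition on pilot blocks for which this holds, and take $B_0$ so large that $L\eta\to0$.

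Let $A_l=\E\{a_l(O)\mid u_0\}$, with the pilots held fixed. For $l\le N_0+1\le L$, the bound in Lemma~\ref{lem:mom} is at most $L^{C(l+1)}$. Moreover,
\[
A_0=\tilde D^{-1}\{\Psi(\tilde\vartheta)-\Psi(\vartheta_*)\},\qquad A_1=I-\tilde D^{-1}D+\tilde D^{-1}\{\Psi'(\tilde\vartheta)-\Psi'(\vartheta_*)\}
\]
both have norm at most $CL\eta$. Hence we can fix $Q=L^{C}\ge L$, with $C$ independent of $B$, such that
\begin{equation}\label{eq:A}
\|A_l\|\le Q^{l+1}\eta\quad(l=0,1),\qquad \|A_l\|\le Q^{l+1}\quad(2\le l\le N_0).
\end{equation}
We take this $C$ large enough for the further consequences of Lemmas~\ref{lem:w} and \ref{lem:mom} used below. Since $\eta\le L^{-B\min(s,1)}$, we may choose $B_0$ so that $4Q^2\le\eta^{-1/4}$.

Call a vertex \emph{small} if it has at most one child. A tree has more leaves than vertices with two or more children. So a tree with $N$ vertices has $\sigma\ge(N+1)/2$ small ones. Also $\sum_v(l_v+1)=2N-1$, and there are at most $4^{N-1}$ ordered trees with $N$ vertices.

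\emph{Step 2: A series for $\delta$.} Write $T[A]=T[A_{l_1},\dots,A_{l_N}]$. We claim that
\begin{equation}\label{eq:series}
\Big|\delta-\sum_{|T|\le N_0}T[A]\Big|\le\frac1n .
\end{equation}
Consider all trees whose vertices have at most $N_0$ children. By (\ref{eq:A}), the sum of $|T[A]|$ over those with $N$ vertices is at most
\[
4^{N-1}Q^{2N-1}\eta^{(N+1)/2}\le Q\eta\cdot\eta^{(N-1)/4}.
\]
So $\delta^*=\sum_TT[A]$ converges absolutely, and $|\delta^*|\le2Q\eta$. Since $\eta^{N_0/4}\le1/n$, the trees with more than $N_0$ vertices contribute at most $2Q\eta/n$.

Let $F(t)=\sum_{l=0}^{N_0}A_l[t,\dots,t]$. Decomposing each tree at its root gives $\delta^*=F(\delta^*)$. On the ball $|t|\le2Q\eta$, the Lipschitz constant of $F$ is at most
\[
Q^2\eta+\sum_{l\ge2}lQ^{l+1}(2Q\eta)^{l-1}\le\tfrac12 .
\]
On the other hand, $\delta=\delta+\tilde D^{-1}\Psi(\tilde\vartheta+\delta)$. Taylor's formula and Lemma~\ref{lem:mom} give
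\[
|\delta-F(\delta)|\le Q^{N_0+2}(Q\eta)^{N_0+1}\le Q^3\eta/n .
\]
Thus $|\delta-\delta^*|\le2Q^3\eta/n$. This proves (\ref{eq:series}), because $4Q^3\eta\le1$.

\emph{Step 3: The error of $\hat T$.} Fix $T$ with $2\le N\le N_0$. Write $\Delta_{v,j}=\mu_{v,j}+\nu_{v,j}$ with $\mu_{v,j}=\E\Delta_{v,j}$. Put $\mu_{v,J+1}=A_{l_v}-\E\hat A_{v,J}$, so that $\sum_{j=0}^{J+1}\mu_{v,j}=A_{l_v}$. By Lemmas~\ref{lem:w} and \ref{lem:mom}, $\|\E\hat A_{v,j}-A_{l_v}\|\le L^{C(l_v+1)}h_j^s$. Since $h_0^s\le\eta$,
\begin{equation}\label{eq:mu}
\|\mu_{v,j}\|\le Q^{l_v+1}2^{-sj}\times\begin{cases}h_0^s,& j\ge1,\\ \eta,& j=0\text{ and $v$ is small},\\ 1,&\text{otherwise}.\end{cases}
\end{equation}
By the same lemmas, $\nu_{v,j}$ satisfies the moment condition of Lemma~\ref{lem:tree} with
\begin{equation}\label{eq:nu}
c_v^2=Q^{2(l_v+1)}2^j/(n'h_0).
\end{equation}

Different vertices use different blocks. By multilinearity, $T[A]-\E\hat T$ is therefore the sum of $T[\mu_{1,j_1},\dots,\mu_{N,j_N}]$ over $j\in\{0,\dots,J+1\}^N$ with $\sum_vj_v>J$. In each such term, some vertex has $j_v\ge1$ and supplies the factor $h_0^s$. Every other small vertex supplies a factor at most $\eta$. Since $2^{-J}h_0=h$, the term has norm at most
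\[
Q^{2N-1}h_0^s\,2^{-sJ}\eta^{\sigma-1}=Q^{2N-1}h^s\eta^{\sigma-1}.
\]

Next, $\hat T-\E\hat T$ is a sum of terms indexed by $j$ with $\sum_vj_v\le J$ and by a nonempty set of vertices. The vertices in this set carry $\nu_{v,j_v}$, and the others carry $\mu_{v,j_v}$. Suppose the set has $k$ elements. By Lemma~\ref{lem:tree}, (\ref{eq:mu}) and (\ref{eq:nu}), the second moment of the term in direction $e$ is at most
\[
Q^{4N-2}\,\frac{d^{k-1}2^J}{(n'h_0)^k}\,\eta^{2(\sigma-k)_+}
=\frac{Q^{4N-2}}{n'h}\Big(\frac d{n'h_0}\Big)^{k-1}\eta^{2(\sigma-k)_+}
\le\frac{Q^{4N-2}}{n'h}\,\eta^{2(\sigma-1)} .
\]
The last step uses $d/(n'h_0)\le\eta^2$, from (\ref{eq:dim}). The narrow bandwidth $h$ enters only once here, and the dimension is compared only with the wide window $h_0$.

Each of the two sums has at most $\{2(J+2)\}^N\le L^{2N}$ terms. Also $n'\ge n/(2L^2)$ and $\sigma-1\ge(N-1)/2$. Therefore
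\[
\|e^T(\hat T-T[A])\|_{L^2}\le L^{CN}\eta^{(N-1)/2}r_n .
\]
Summing over all trees with $2\le|T|\le N_0$ gives at most $r_n\sum_{k\ge1}(L^{C'}\eta^{1/2})^k$, with $C'$ independent of $B$. This is $o(r_n)$ once $B_0\min(s,1)>2C'$.

\emph{Step 4: The linear term.} The tree with one vertex has value $A_0$. By (\ref{eq:est}), (\ref{eq:series}) and Step 3,
\[
e^T(\hat\vartheta-\vartheta_*)=\sum_{i\in\cB_0}w_ie^T\{a_0(O_i)-A_0\}+o_p(r_n).
\]
Let $f=e^T\{a_0(O)-\zeta(O)\}$, so that $\E(f\mid u_0)=e^TA_0$. We have
\[
f=e^T(\tilde D^{-1}-D^{-1})\psi(O,\tilde\vartheta)-\int_0^1e^TD^{-1}\partial_t\psi(O,\tilde\vartheta+r\delta)[\delta]\,dr .
\]
Lemma~\ref{lem:mom} then gives
\begin{equation}\label{eq:f}
\sup_u\{\E(f^2\mid u)\}^{1/2}+\|\E(f\mid u=\cdot)\|_s\le CL\eta .
\end{equation}
By Lemma~\ref{lem:w}, $\sum_iw_i\{f(O_i)-\E(f\mid u_0)\}=O_p(L\eta r_n)=o_p(r_n)$. This proves the expansion. The same two lemmas, with $\E(\zeta\mid u_0)=0$, give $\sum_iw_ie^T\zeta(O_i)=O_p(r_n)$. \qed

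\subsection{Proof of Theorem~\ref{th:clt}}\label{sec:clt}

The variables $e^T\zeta(O_i)$ are conditionally independent and have bounded fourth moments. By Lemma~\ref{lem:mom}, their second moments and variances equal $e^TVe+o(1)$ uniformly over the window. The mean of $\sum_iw_ie^T\zeta(O_i)$ is $O(h^s)=o\{(nh)^{-1/2}\}$. By Lemma~\ref{lem:w}, $\sum_iw_i^2\asymp(nh)^{-1}$ and $\max_iw_i^2/\sum_iw_i^2\to0$. Lyapunov's theorem and Theorem~\ref{th:rate} now give
\[
e^T(\hat\vartheta-\vartheta_*)\Big/\Big(e^TVe\sum_iw_i^2\Big)^{1/2}\overset{D}{\to}N(0,1).
\]
By Chebyshev's inequality, $\sum_iw_i^2\{e^T\zeta(O_i)\}^2/\sum_iw_i^2=e^TVe+o_p(1)$. By (\ref{eq:f}), replacing $\zeta$ with $a_0$ changes this ratio by $o_p(1)$. Both claims follow.

For (\ref{eq:V}), put $\varrho=H^{-1}z\{y-b'(z^T\theta_*)\}$. At $u=u_0$, the $\theta$ block of $\zeta$ is $\varrho$, and its $\beta$ block is $S^{-1}x\epsilon^T\alpha_0(u_0)+\Gamma(u_0)\varrho_m$, where $\varrho_m$ consists of the first $p$ entries of $\varrho$. The vector $\varrho$ has covariance $\phi H^{-1}$ and has mean zero given $(x,m)$. \qed

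\subsection{Proof of the Upper Bound in Theorem~\ref{th:minimax}}\label{sec:upper}

Let $\Lambda=\log(3+n^2/p)$, and let $K$ be the least nonnegative multiple of $3$ with $2^{(2s+1)K}\ge\Lambda n^2/p$. Then
\begin{equation}\label{eq:K}
K+1\asymp\Lambda,\qquad (K+1)2^{-sK}\asymp\min\{1,(p/n^2)^{s/(2s+1)}\Lambda^{(s+1)/(2s+1)}\}.
\end{equation}
If $p>n^2$, the estimator zero suffices. So assume $p\le n^2$, in which case $p2^K/n^2\asymp(K+1)2^{-2sK}$.

\emph{Step 1: Inner products.} Let $\mu(u)=\E(gm\mid u)$ and $\mu'(u)=\E(g'm\mid u)$, where $g,g'\in\{y,x_1,\dots,x_q\}$. By the proof of Lemma~\ref{lem:mom}, both functions have bounded H\"older norm, and the conditional covariances of $gm$ and $g'm$ are at most $CI_p$. We estimate $\mu(u_0)^T\mu'(u_0)$.

Choose $K_0$ with $2^{K_0}\asymp n^{1/(2s+1)}$, and split the sample into halves. On the first half, let $\mathbf d_j$ be the difference of the weight vectors for bandwidths $2^{-j}$ and $2^{-j+1}$, for $1\le j\le K_0$. Let $\mathbf d_0$ be the weight vector for bandwidth one. Define $\mathbf d'_k$ in the same way on the second half. Put
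\[
\mathcal I=\{(j,k):0\le j,k\le K_0,\ j+k\le K\},\qquad W=\sum_{(j,k)\in\mathcal I}\mathbf d_j\mathbf d_k'^T ,
\]
and use the estimator $\sum_{i,i'}W_{ii'}(g_im_i)^T(g'_{i'}m_{i'})$. We condition on the $u_i$ in the event of Lemma~\ref{lem:w} for these bandwidths. Its complement has probability $O(1/n)$.

The mean increment at level $j$ has norm at most $C2^{-sj}$, and the remainder after level $K_0$ has norm at most $C2^{-sK_0}$. So the bias is at most
\[
C2^{-sK_0}+C\sum_{j+k>K}2^{-s(j+k)}\le C\{2^{-sK_0}+(K+1)2^{-sK}\}.
\]
The two terms that are linear in the noise have standard deviation at most $C\sum_{j\le K_0}(2^j/n)^{1/2}\le Cn^{-s/(2s+1)}$. The bilinear noise term has variance at most $Cp|W|^2$.

By Lemma~\ref{lem:w}, $|\mathbf d_j^T\mathbf d_{j'}|\le C2^{(j+j')/2}2^{-|j-j'|/2}/n$. So the Gram matrix of the $\mathbf d_j$ is at most $C\,\mathrm{diag}(2^j/n)$, and the same holds for the $\mathbf d'_k$. Taking the Kronecker product of these two inequalities,
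\[
p|W|^2\le Cp\sum_{(j,k)\in\mathcal I}2^{j+k}/n^2\le C(K+1)p2^K/n^2\le C(K+1)^22^{-2sK}.
\]
By (\ref{eq:K}), each inner product is estimated with root mean squared error at most $CR(n,p)$. The vector $\nu=\E(xy\mid u_0)$ is estimated at rate $n^{-s/(2s+1)}$ by a single smoother.

\emph{Step 2: Recovering the effects.} All functions are now evaluated at $u_0$. Let
\[
\chi=\E(\epsilon y\mid u_0)=\E(my\mid u_0)-G^TS^{-1}\nu .
\]
Since $S$ is known, $|\chi|^2$ and $\Gamma\chi=S^{-1}G\chi$ are known polynomials in the quantities estimated in Step 1. For $Z\sim N(0,1)$ independent of $(u,x)$, define the known functions
\[
\Phi(\tau,t)=\E\{b(\tau^Tx+tZ)\mid u_0\},\qquad \kappa(\tau,t)=\E\{b''(\tau^Tx+tZ)\mid u_0\}>0 .
\]
At $\tau=\alpha_1+\beta$ and $t=|\alpha_0|$, Gaussian integration by parts gives $\chi=\kappa\alpha_0$. Hence
\[
\beta=\Gamma\chi/\kappa,\qquad \nabla\Phi(\tau,t)=(\nu,|\chi|).
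\]

The function $\Phi$ is finite and smooth on $\R^{q+1}$, with positive definite Hessian. Thus $\nabla\Phi$ is a diffeomorphism onto an open convex set (Rockafellar, 1970, Theorem 26.5, and the inverse function theorem). Both $\Phi$ and $\kappa$ are even in $t$. So $(\tau,1/\kappa)=F(\nu,a)$ at $a=|\chi|$, where $F$ is smooth and even in $a$.

By C4, all possible values of $(\nu,a)$ lie in a compact convex subset of the domain of $F$ that is symmetric in $a$. On this set $|\partial_aF|\le C|a|$, so $F$ is Lipschitz in $(\nu,a^2)$. Consequently, $\beta$ and $\alpha_1=\tau-\beta$ are Lipschitz functions of the finitely many bounded quantities of Step 1. Extend them to bounded Lipschitz functions on the whole space and substitute the estimates. The expected error is at most $CR(n,p)$. \qed

\subsection{Proofs of the Lower Bound in Theorem~\ref{th:minimax} and of Theorem~\ref{th:local}}

We use the Gaussian strong data processing inequality in the following form. Suppose that the coordinate pairs of $\xi,X\in\R^p$ are independent and identically distributed bivariate normal with correlation $\rho$. If $X$ and $Y$ are conditionally independent given $\xi$, then the mutual informations satisfy
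\begin{equation}\label{eq:sdpi}
I(X;Y)\le\rho^2I(\xi;Y).
\end{equation}
This is the exponential decay of relative entropy along the Ornstein--Uhlenbeck semigroup (Bakry et al., 2014, Chapter 5), applied to the conditional law of $\xi$ given $Y$.

Let $\mathrm{kl}(t,t')$ be the Kullback--Leibler divergence between the response laws with predictors $t$ and $t'$. By C5, $\mathrm{kl}(t,t')\le C(t-t')^2e^{M|t|+M|t'|}$. So if $(t,t')$ is centered Gaussian, with both variances at most $\sigma^2$, then
\begin{equation}\label{eq:kl}
\E\,\mathrm{kl}(t,t')\le Ce^{C\sigma^2}\E(t-t')^2 .
\end{equation}

Given real functions $f_j,g_j$ indexed by a set of $k$ values of $j$, we define two priors. Let the $\xi_j$ be independent $N(0,I_p/p)$ vectors. Under the first prior $\xi'_j=\xi_j$, and under the second $(\xi'_j)$ is an independent copy of $(\xi_j)$. The first row of $\Gamma(u)$ is $\sum_jf_j(u)\xi_j^T$, the other rows vanish, and
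\[
\alpha_0(u)=\sum_jg_j(u)\xi'_j,\qquad \alpha_1(u)=-\beta(u).
\]
The linear predictor is then $\alpha_0(u)^T\epsilon$. Since $\alpha_1=-\beta$, a lower bound for one effect is also a lower bound for the other.

\begin{lemma}\label{lem:prior}
Fix $(u_i,x_i)$ for $i$ in a finite set. Let $P_1$ and $P_0$ be the marginal laws of the corresponding $(m_i,y_i)$ under the first and second priors. Suppose that $\bar g^2=\sup_u\sum_jg_j(u)^2$ is below a sufficiently small constant, and that $\{\sum_if_j(u_i)f_{j'}(u_i)\}_{j,j'}\preceq\mathrm{diag}(\lambda_j)$ with all $\lambda_j>0$. Then
\[
\mathrm{TV}(P_0,P_1)^2\le C\Big\{k\bar g^2+\frac1p\sum_j\lambda_j\sum_ig_j(u_i)^2\Big\}.
\]
\end{lemma}

\begin{proof}
Stack the $m_i^T$, $\epsilon_i^T$ and $\xi_j^T$ as the rows of $\mathbf M$, $\mathbf E$ and $\Xi$. Then $\mathbf M=W\Xi+\mathbf E$, where $W_{ij}=x_{i1}f_j(u_i)$. Let $\Pi$ be the orthogonal projection onto the column space of $W$. Put $\mathbf R=(I-\Pi)\mathbf M=(I-\Pi)\mathbf E$, with rows $R_i^T$.

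Define surrogate laws $P'_1,P'_0$ by generating $y_i$ from the predictor $\alpha_0(u_i)^TR_i$ in place of $\alpha_0(u_i)^T\epsilon_i$. Given the coefficients, the two predictors differ by a normal variable with variance $\Pi_{ii}|\alpha_0(u_i)|^2$. Under either prior, $|\alpha_0(u_i)|^2$ is a multiple of $\chi^2_p/p$ with multiplier at most $\bar g^2$. For small $\bar g$, the exponential factor in (\ref{eq:kl}) therefore has bounded moments of the orders needed here. By convexity of the divergence,
\[
\mathrm{KL}(P_r\,\|\,P'_r)\le C\bar g^2\,\mathrm{tr}\,\Pi\le Ck\bar g^2,\qquad r=0,1 .
\]

The data are a function of $X=W^T\mathbf M=W^TW\Xi+W^T\mathbf E$ and $Y=(\mathbf R,(y_i))$. The noise $W^T\mathbf E$ is independent of $\mathbf R$. Under the surrogate laws, $Y$ depends on the coefficients only through $(\xi'_j)$. Hence $X$ and $Y$ are independent under $P'_0$, with the same marginal laws as under $P'_1$. It follows that $\mathrm{KL}(P'_1\|P'_0)=I(X;Y)$, where all informations are computed in the surrogate model under the first prior.

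Let $\mathbf G=W^TW$ and $\mathbf L=M^2\mathrm{diag}(\lambda_j)$, so that $\mathbf G\preceq\mathbf L$. Let $X^*=\mathbf L^{1/2}\Xi+Z$, where $Z$ has independent standard normal entries. We can generate $X$ by adding to $\mathbf G\mathbf L^{-1/2}X^*$ independent Gaussian columns with covariance $\mathbf G-\mathbf G\mathbf L^{-1}\mathbf G\succeq0$. So $I(X;Y)\le I(X^*;Y)$.

The rows $X^*_j$ are independent, and the squared correlation of $X_j^*$ with $\xi_j$ is at most $M^2\lambda_j/p$. Write $\xi_{-j}$ for all the vectors other than $\xi_j$. The chain rule, data processing and (\ref{eq:sdpi}) give
\[
I(X^*;Y)=\sum_jI(X^*_j;Y,X^*_{<j})\le\sum_jI(X^*_j;Y,\xi_{-j})\le\sum_j\frac{M^2\lambda_j}p\,I(\xi_j;Y\mid\xi_{-j}).
\]
The last information is at most the expected divergence between the law of $Y$ given $\Xi$ and the same law with $\xi_j$ set to zero. The law of $\mathbf R$ does not depend on $\Xi$, and the $i$th predictor changes by $g_j(u_i)\xi_j^TR_i$. By (\ref{eq:kl}), this expected divergence is at most $C\sum_ig_j(u_i)^2$. Pinsker's inequality and the triangle inequality complete the proof.
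\end{proof}

We apply the lemma through the following reduction. Let $\Delta=\sum_jf_j(u_0)g_j(u_0)$. The prior mean of $\beta_1(u_0)$ is $\Delta$ under the first prior and zero under the second. Under either prior,
\begin{equation}\label{eq:sep}
\mathrm{Var}\{\beta_1(u_0)\}\le\frac2p\sum_jf_j(u_0)^2\sum_jg_j(u_0)^2 .
\end{equation}
Suppose that $\mathrm{TV}(P_0,P_1)\le1/4$ on a set of designs of probability at least $0.9$. Suppose also that, with probability at least $0.95$ under each prior, C4 holds and $\beta_1(u_0)$ is within $\Delta/4$ of its mean. The two error probabilities of the test $\check\beta_1>\Delta/2$ sum to at least $0.9\cdot3/4$. Hence
\begin{equation}\label{eq:red}
\sup_{\cG_p}P\{|\check\beta-\beta(u_0)|\ge\Delta/4\}\ge(0.675-0.1)/2>1/4 .
\end{equation}
Below, $\omega:\R\to[0,1]$ is a smooth function equal to one on $[-1/2,1/2]$ and to zero outside $(-1,1)$, and $c_1>0$ is a small constant.

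\paragraph{The first term of $R(n,p)$.} Let $h=n^{-1/(2s+1)}$, $\alpha_0=(c_1,0,\dots,0)^T$ and $\alpha_1=-\beta$. Let $\Gamma_{11}(u)$ be either zero or $c_1h^s\omega\{(u-u_0)/h\}$, with all other entries of $\Gamma$ zero. Both models belong to $\cG_p$. By C1 and the bound on $\mathrm{kl}$, the divergence between the laws of the two samples is at most $Cc_1^2nh^{2s+1}=Cc_1^2$. The indirect effects at $u_0$ differ by $c_1^2h^s$. Le Cam's two-point argument gives the lower bound of order $n^{-s/(2s+1)}$.

\paragraph{The second term of $R(n,p)$.} If $p<n^{3/4}$, this term is of smaller order than the first. So assume $p\ge n^{3/4}$. Take $K$ as in (\ref{eq:K}), and for $K/3\le j\le2K/3$ put
\[
f_j(u)=c_12^{-sj}\omega\{2^j(u-u_0)\},\qquad g_j=f_{K-j}.
\]
Then $k=K/3+1$ and $\Delta=c_1^2k2^{-sK}$, which has the required order by (\ref{eq:K}). Note that $2^{(2s+1)K}\le Cn^{5/4}L$.

We first check C4. With probability tending to one, all $|\xi_j|$ and $|\xi'_j|$ are at most $2$. The derivatives of different $f_j$ are nonzero on the disjoint sets $2^{-j-1}<|u-u_0|<2^{-j}$. Hence $|\Gamma(u)|\le Cc_1$, and
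\[
|\Gamma^{(r)}(u)|\le Cc_1|u-u_0|^{s-r},\qquad 1\le r\le\ell+1 .
\]
Integrating the bound for $r=\ell+1$ gives $\|\Gamma\|_s\le Cc_1$. The same holds for $\alpha_0$, and the product rule gives $\|\alpha_1\|_s\le Cc_1^2$. So C4 holds when $c_1$ is small.

Next, (\ref{eq:sep}) shows that the standard deviation of $\beta_1(u_0)/\Delta$ is at most
\[
C2^{sK/3}p^{-1/2}\le C(n^{5/4}L)^{1/6}n^{-3/8}\to0 .
\]

Finally, $2^{2K/3}=o(n)$. By Chebyshev's inequality, with probability tending to one, each window $|u-u_0|\le2^{-j}$ with $j\le2K/3$ holds at most $4Mn2^{-j}$ observations. On this event,
\[
\sum_if_j(u_i)f_{j'}(u_i)\le Cc_1^2n2^{-s(j+j')-\max(j,j')}=Cc_1^2n\,2^{-(2s+1)(j+j')/2}\,2^{-|j-j'|/2}.
\]
So we may take $\lambda_j=Cc_1^2n2^{-(2s+1)j}$. Also $\sum_ig_j(u_i)^2\le Cc_1^2n2^{-(2s+1)(K-j)}$ and $\bar g^2\le Cc_1^22^{-2sK/3}$. Lemma~\ref{lem:prior} and the definition of $K$ give
\[
\mathrm{TV}(P_0,P_1)^2\le Cc_1^2k2^{-2sK/3}+Cc_1^4\,kn^22^{-(2s+1)K}/p\le Cc_1^2 .
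\]
For small $c_1$, (\ref{eq:red}) applies. This completes the proof of Theorem~\ref{th:minimax}. \qed

\paragraph{Proof of Theorem~\ref{th:local}.} Let $h=\min[1,\{p/(n^2\bar h)\}^{1/(2s+1)}]$. Take $k=1$,
\[
f_1\equiv c_1,\qquad g_1(u)=c_1h^s\omega\{(u-u_0)/h\},
\]
so that $\Delta=c_1^2h^s$. Apply Lemma~\ref{lem:prior} to the observations with $|u_i-u_0|\le\bar h$. By Markov's inequality, with probability at least $0.9$, the windows of half-widths $\bar h$ and $h$ hold at most $40Mn\bar h$ and $40Mnh$ observations. On this event,
\[
\mathrm{TV}(P_0,P_1)^2\le Cc_1^2+Cc_1^4\,n^2\bar h\,h^{2s+1}/p\le Cc_1^2 .
\]
For small $c_1$, C4 holds whenever $|\xi_1|,|\xi_1'|\le2$. By (\ref{eq:sep}), the standard deviation of $\beta_1(u_0)/\Delta$ is at most $\sqrt{2/p}$. So (\ref{eq:red}) applies for $p\ge p_0$, and $\Delta$ has the stated order. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

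Bakry, D., Gentil, I. and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.

Baron, R. M. and Kenny, D. A. (1986). The moderator--mediator variable distinction in social psychological research. \emph{J. Pers. Soc. Psychol.} 51, 1173--1182.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. arXiv:2412.10304.

Butcher, J. C. (1963). Coefficients for the study of Runge--Kutta integration processes. \emph{J. Austral. Math. Soc.} 3, 185--201.

Cai, Z., Fan, J. and Li, R. (2000). Efficient estimation and inferences for varying-coefficient models. \emph{J. Amer. Statist. Assoc.} 95, 888--902.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Chen, X. and He, Y. (2018). Inference of high-dimensional linear models with time-varying coefficients. \emph{Statist. Sinica} 28, 255--276.

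Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

Dai, R. and Kolar, M. (2021). Post-selection inference on high-dimensional varying-coefficient quantile regression model. arXiv:2002.07370.

Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. \emph{Proc. 51st ACM Symposium on Theory of Computing}.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. \emph{Ann. Statist.} 52, 793--816.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Ann. Statist.} 24, 485--507.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

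Lahiry, S., Mukherjee, R. and Sur, P. (2026). Inference in high-dimensional linear mediation models. arXiv:2611.25864.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Liao, Y., Liu, J., Coffman, D. L. and Li, R. (2022). Varying coefficient mediation model and application to analysis of behavioral economics data. \emph{J. Bus. Econom. Statist.} 40, 1759--1771.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Liu, J., Liao, Y. and Li, R. (2022). Generalized varying coefficient mediation models. arXiv:2212.02043.

Rakshit, P. and Guo, Z. (2024). Statistical inference in high-dimensional Poisson regression with applications to mediation analysis. arXiv:2410.20671.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.

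Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. \emph{Ann. Statist.} 45, 1951--1987.

Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Dokl. Akad. Nauk SSSR} 148, 1042--1045.

Wright, S. (1934). The method of path coefficients. \emph{Ann. Math. Statist.} 5, 161--215.

Zhou, R. R., Wang, L. and Zhao, S. D. (2020). Estimation and inference for the indirect effect in high-dimensional linear mediation models. \emph{Biometrika} 107, 573--589.

\endgroup
\end{document}
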